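\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathbb{S}^m}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\D}{{\rm D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
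\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hank}{Hank}

\begin{document}

\title{Scale-Invariant Second-Order Sequential Optimality Conditions\\ for Nonlinear Semidefinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For nonsingular $A$, the constraints $G(x)\succeq0$ and $A^\top G(x)A\succeq0$ describe the same set. We ask whether the second-order sequential optimality conditions AKKT2 and CAKKT2 of Li, Yamakawa, and Fukuda depend on this choice. They do, and they can lose all second-order information: for univariate moment matrices of size $m$, in any polynomial basis, they reduce to the KKT conditions at every point of rank at most $(m-2)/3$. We then determine exactly which CAKKT2 sequences withstand all bounded, possibly nonconstant, scalings. The resulting condition, ICAKKT2, is scale-invariant and involves no eigenvectors. It holds at all local minimizers and, under a \L ojasiewicz-type assumption, at accumulation points of the penalty method. For semialgebraic constraints it has pointwise consequences with no constraint qualification and no rank assumption: the feasible set splits into finitely many manifolds, independent of the objective function, such that every ICAKKT2 point is second-order stationary on its manifold. No such partition exists in general for CAKKT2, even for strictly feasible linear matrix inequalities.
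\end{abstract}
\noindent\textbf{Mathematics Subject Classification:} 90C22; 90C30; 90C46; 14P10

\section{Introduction}

The subject of this paper is the nonlinear semidefinite optimization problem
\begin{equation}\tag{NSDP}\label{NSDP}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad h(x)=0,\quad G(x)\succeq0,
\end{equation}
with data $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$, and $G\colon\R^n\to\sym$ of class $C^2$. Here $\sym$ is the space of real symmetric matrices of size $m$.

Sequential optimality conditions hold at local minimizers without a constraint qualification (CQ), and they describe the limit points of algorithms. The first-order ones include the Approximate Karush-Kuhn-Tucker (AKKT) conditions~\cite{AHM11,AHV20} and the Complementary AKKT (CAKKT) conditions~\cite{AMS10}. Their second-order versions, AKKT2 and CAKKT2, were developed for nonlinear programming (NLP) in~\cite{AHRS17,Hae18} and for second-order cone problems in~\cite{FO}. Li, Yamakawa, and Fukuda~\cite{LYF} defined them for \eqref{NSDP} and showed that a penalty method attains them; see also~\cite{Yam25}. They further proved that AKKT2 yields the weak second-order necessary condition (WSONC) if Robinson's CQ and the weak constant rank (WCR) property~\cite{AMS07,FHM} hold.

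The definitions in~\cite{LYF} rest on a perturbed critical subspace, which is built from eigenvectors of $G(x)$. Eigenvectors are not preserved when $G$ is replaced by $A^\top GA$, although the feasible set is. This replacement is the matrix analogue of multiplying an inequality by a positive number. It occurs whenever a constraint is preconditioned or written in another basis, and invariance under it is a standard criterion for search directions in linear semidefinite optimization~\cite{TTT98}. We therefore ask:
\begin{quote}
\emph{Do AKKT2 and CAKKT2 depend on the scaling of the constraints? If so, what is their scale-invariant form, and what does it say about the limit point?}
\end{quote}
We allow $A$ to depend on $x$, as it does when one passes to a Schur complement. Our answers are the following.
\begin{itemize}
\item \textbf{Dependence on the scaling:} A constant scaling arbitrarily close to the identity can turn a point that violates AKKT2 into a CAKKT2 point (Example~\ref{ex:constant}). Under Robinson's CQ, the implication from CAKKT2 to WSONC survives all scalings if and only if the point is nondegenerate or its critical subspace is zero (Theorem~\ref{thm:dichotomy}).
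\item \textbf{Collapse for moment matrices:} At low-rank points of the cone of positive semidefinite Hankel matrices, AKKT2 and CAKKT2 are equivalent to KKT under every constant scaling (Theorem~\ref{thm:moment}).
\item \textbf{The invariant condition:} We define ICAKKT2 sequences and prove that they are exactly the sequences that remain CAKKT2 sequences under all bounded sequences of scalings (Theorem~\ref{thm:invariance}). The condition is strictly stronger than CAKKT2. Even so, local minimizers and accumulation points of the penalty method satisfy it under the hypotheses used in~\cite{LYF} for CAKKT2 (Theorems~\ref{thm:necessity} and~\ref{thm:penalty}).
\item \textbf{Relationship with WSONC:} If WCR holds for at least one scaling, then ICAKKT2 gives WSONC for every Lagrange multiplier, without Robinson's CQ (Theorem~\ref{thm:wsonc}). For moment matrices, ICAKKT2 is equivalent to WSONC at all feasible points.
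\item \textbf{Second-order stationarity without qualification:} If $h$ and $G$ are semialgebraic, for instance polynomial, then every ICAKKT2 point is second-order stationary on its stratum in a fixed finite partition of the feasible set (Theorem~\ref{thm:strata}).
\end{itemize}

The closest relative of ICAKKT2 is Haeser's original CAKKT2 condition for NLP~\cite{Hae18}. It contains a second-order complementarity requirement that is absent from the conic versions, and ICAKKT2 can be read as a matrix form of that requirement (Remark~\ref{rem:haeser}). In NLP, WCR is known to give WSONC for every multiplier at a local minimizer~\cite{AES10}. Recent results for every multiplier rely on rank conditions~\cite{AHRS26} or, for \eqref{NSDP}, on error bounds~\cite{ZD26}. Semialgebraic geometry has been used to show that CQs hold after perturbation~\cite{BHP18} and to study first-order criticality of limit points on stratified algebraic sets~\cite{BM25}. The stratification of symmetric matrices by inertia is used in~\cite{BDFL26} to analyze the KKT system. To our knowledge, Theorem~\ref{thm:strata} is new even for NLP.

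Section~\ref{sec:prelim} fixes the notation and computes the effect of a scaling. Section~\ref{sec:existing} recalls the existing conditions and studies their dependence on the scaling. The invariant condition is developed in Section~\ref{sec:invariant}, algorithms are treated in Section~\ref{sec:algorithm}, and Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

The symbol $\|\cdot\|$ stands for the Euclidean or Frobenius norm, and $\mathbb B(x,t)$ for a closed ball. For $X\in\sym$, let $X_+\coloneqq\Pi(X)$ and $X_-\coloneqq\Pi(-X)$, where $\Pi$ is the projection onto the semidefinite cone $\sym_+$. Thus $X=X_+-X_-$, $X_+X_-=0$, and $\|X_-\|$ is the distance from $X$ to $\sym_+$. We write $\F$ for the feasible set and put
\[
L(x,\mu,\Omega)\coloneqq f(x)-\inner{\mu}{h(x)}-\inner{\Omega}{G(x)},\qquad
\PP(x)\coloneqq\tfrac12\bigl(\|h(x)\|^2+\|G(x)_-\|^2\bigr).
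\]
When $x$ and a direction $d$ are clear from the context, we omit the argument $x$ and write $H\coloneqq\D G(x)[d]$.

Let $\bar x\in\F$ and $r\coloneqq\rank G(\bar x)$. Suppose that the $r$ largest eigenvalues $\lambda_1,\dots,\lambda_r$ of $G(x)$ are positive and exceed the remaining ones, as happens near $\bar x$. With corresponding orthonormal eigenvectors $u_1,\dots,u_r$, set
\[
M(x)\coloneqq\sum_{i=1}^r\lambda_i^{-1}u_iu_i^\top,\qquad P(x)\coloneqq I-\sum_{i=1}^ru_iu_i^\top .
\]
These are analytic functions of $G(x)$, and $GM=MG=I-P$. Near $\bar x$, the range of $P(x)$ has an orthonormal basis $\UU(x)\in\R^{m\times(m-r)}$ that is also analytic in $G(x)$~\cite[Example~3.140]{BS00}. Hence the linear map
\[
J(x)d\coloneqq\bigl(\D h(x)d,\ \UU(x)^\top H\,\UU(x)\bigr)\in\R^p\times\mathbb S^{m-r}
\]
is of class $C^1$ in $x$. The \emph{perturbed critical subspace} and the \emph{modified sigma-term} of~\cite{LYF} are given by
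\[
S(x,\bar x)\coloneqq\{d:\D h(x)d=0,\ PHP=0\}=\ker J(x),\qquad
d^\top\widetilde\sigma_{\bar x}(x,\Omega)d\coloneqq2\inner{\Omega}{HMH}.
\]
At $x=\bar x$ they become the critical subspace $S(\bar x)$ and the usual sigma-term $\sigma(\bar x,\Omega)$.

\begin{definition}
A \emph{scaling} around $\bar x$ is a pair $(A,B)$ of $C^2$ maps, defined near $\bar x$, whose values are nonsingular matrices of sizes $m$ and $p$. The scaled problem has the objective function $f$ and the constraint functions
\[
\hat h(x)\coloneqq B(x)h(x),\qquad\hat G(x)\coloneqq A(x)^\top G(x)A(x).
\]
A triple $(x,\mu,\Omega)$ is carried to $(x,\hat\mu,\hat\Omega)$, where $\hat\mu\coloneqq B(x)^{-\top}\mu$ and $\hat\Omega\coloneqq A(x)^{-1}\Omega A(x)^{-\top}$. All objects of the scaled problem carry a hat.
\end{definition}

This kind of equivalence of matrix families is familiar in singularity theory~\cite{Bru03}. The directions along which the constraint values change only by an infinitesimal scaling are recorded by the linear space
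\[
\TT(x)\coloneqq\bigl\{(d,Y,Z)\in\R^n\times\R^{m\times m}\times\R^{p\times p}:\ \D h(x)d=Zh(x),\ \ H=G(x)Y+Y^\top G(x)\bigr\}.
\]
To a triple $(x,\mu,\Omega)$ we attach a residual and a quadratic form:
\[
R\coloneqq\|\nabla_xL\|+\|G\Omega\|+\|h\|\|\mu\|,\qquad
q(d,Y)\coloneqq d^\top\nabla^2_{xx}L\,d+2\inner{\Omega}{Y^\top GY}.
\]
For the $k$-th term of a sequence of triples, we write $\nabla_xL_k$, $\nabla^2_{xx}L_k$, $R_k$, and $q_k$.

\begin{lemma}\label{lm:transform}
Fix a scaling, a triple $(x,\mu,\Omega)$, and $d\in\R^n$. With all maps evaluated at $x$, put $A_1\coloneqq\D A[d]A^{-1}$, $A_2\coloneqq\D^2A[d,d]A^{-1}$, $B_1\coloneqq B^{-1}\D B[d]$, and $B_2\coloneqq B^{-1}\D^2B[d,d]$. Then $\hat G\hat\Omega=A^\top G\Omega A^{-\top}$ and
\begin{equation}\label{eq:grad}
\inner{\nabla_x\hat L}{d}=\inner{\nabla_xL}{d}-\inner{\mu}{B_1h}-2\inner{G\Omega}{A_1}.
\end{equation}
Let $\hat Y\coloneqq A^{-1}(Y+A_1)A$ and $\hat Z\coloneqq B(Z+B_1)B^{-1}$. Then $(d,Y,Z)\in\TT(x)$ if and only if $(d,\hat Y,\hat Z)\in\hat\TT(x)$, and in that case
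\begin{equation}\label{eq:form}
\hat q(d,\hat Y)=q(d,Y)-\inner{\mu}{(2B_1Z+B_2)h}-2\inner{G\Omega}{2YA_1+A_2}.
\end{equation}
\end{lemma}

\begin{proof}
The formula for $\hat G\hat\Omega$ is immediate. The product rule gives
\begin{align*}
B^{-1}\D\hat h\,d&=\D h\,d+B_1h,\\
A^{-\top}\D\hat G[d]A^{-1}&=H+GA_1+A_1^\top G,\\
B^{-1}\D^2\hat h[d,d]&=\D^2h[d,d]+2B_1\D h\,d+B_2h,\\
A^{-\top}\D^2\hat G[d,d]A^{-1}&=\D^2G[d,d]+2(HA_1+A_1^\top H)+2A_1^\top GA_1+GA_2+A_2^\top G.
\end{align*}
Since $\inner{\Omega}{GX}=\inner{G\Omega}{X}$ for all $X$, the first two lines yield \eqref{eq:grad} and the claim on $\TT(x)$. For $(d,Y,Z)\in\TT(x)$, the last two lines give
\begin{align*}
d^\top\nabla^2_{xx}\hat L\,d={}&d^\top\nabla^2_{xx}L\,d-\inner{\mu}{(2B_1Z+B_2)h}-2\inner{G\Omega}{2YA_1+A_2}\\
&-4\inner{\Omega}{Y^\top GA_1}-2\inner{\Omega}{A_1^\top GA_1}.
\end{align*}
Adding $2\inner{\hat\Omega}{\hat Y^\top\hat G\hat Y}=2\inner{\Omega}{(Y+A_1)^\top G(Y+A_1)}$ cancels the last two terms and proves \eqref{eq:form}.
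\end{proof}

The next lemma connects $\TT(x)$ and $q$ with the objects of~\cite{LYF}.

\begin{lemma}\label{lm:sigma}
Let $\bar x\in\F$ and $\Omega\in\sym$.
\begin{enumerate}[{\rm(i)}]
\item Suppose that $M$ and $P$ are defined at $x$. For $d\in S(x,\bar x)$, put $Y\coloneqq\frac12MH(I+P)$. Then $(d,Y,0)\in\TT(x)$, $\|Y\|\le\|M\|\|H\|$, and
\[
\bigl|2\inner{\Omega}{Y^\top GY}-d^\top\widetilde\sigma_{\bar x}(x,\Omega)d\bigr|\le2\|M\|^2\|H\|^2\|G\Omega\|.
\]
\item If $(d,Y,Z)\in\TT(\bar x)$, then $d\in S(\bar x)$. If also $G(\bar x)\Omega=0$, then $2\inner{\Omega}{Y^\top G(\bar x)Y}=d^\top\sigma(\bar x,\Omega)d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From $GY=\frac12(I-P)H(I+P)$ we get $GY+Y^\top G=H-PHP=H$. The symmetric matrix $Q\coloneqq\frac12(I+P)=I-\frac12MG$ has spectral norm at most one, which gives the bound on $Y=MHQ$. Moreover, $\inner{\Omega}{Y^\top GY}=\inner{Q\Omega Q}{HMH}$, and the matrix $Q\Omega Q-\Omega=-\frac12(\Omega GM+MG\Omega Q)$ has norm at most $\|M\|\|G\Omega\|$.

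(ii) At $\bar x$ we have $h=0$ and $GP=0$. Hence $\D h\,d=0$ and $HP=GYP$, so that $PHP=0$ and $PHMHP=PY^\top GYP$. Finally, $G\Omega=0$ implies $\Omega=P\Omega P$.
\end{proof}

A map is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. We use the Tarski--Seidenberg theorem, cell decomposition, and semialgebraic choice; see~\cite{BCR98}. We also need a generic form of Puiseux's theorem with parameters. It is classical~\cite{Paw84}, and we include a proof of the form used here.

\begin{lemma}\label{lm:puiseux}
Consider finitely many bounded semialgebraic functions on $\Theta\times(0,1)$, where $\Theta\subset\R^\ell$ is an open box. There are an open box $\Theta'\subset\Theta$, an integer $N\ge1$, and $\delta>0$ such that each of these functions $u$ satisfies
\[
u(s,\tau^N)=\kappa\,\tau^{j}a(s,\tau)\qquad\forall(s,\tau)\in\Theta'\times(0,\delta)
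\]
for some $\kappa\in\{-1,0,1\}$, some integer $j\ge0$, and some positive analytic function $a$ on $\Theta'\times(-\delta,\delta)$.
\end{lemma}

\begin{proof}
The conclusion survives when we shrink the box or replace $N$ by a multiple, so it suffices to treat one function $u$. By cell decomposition, we may assume that $u$ is continuous on $\Theta\times(0,t_0)$ for some $t_0>0$. Its graph lies in the zero set of a nonzero square-free polynomial $F(s,t,y)$, necessarily of positive degree in $y$. Write the product of the leading coefficient and the discriminant of $F$ with respect to $y$ as $t^i\Delta(s,t)$, where $\Delta(\cdot,0)\not\equiv0$. Choose $s_0\in\Theta$ with $\Delta(s_0,0)\ne0$ and a complex polydisc around $(s_0,0)$ on which $|\Delta|$ is bounded away from zero.

Over the part of the polydisc where $t\ne0$, the roots of $F$ are distinct and of size $O(|t|^{-i})$. After the substitution $t=\tau^N$ with $N\coloneqq(\deg_yF)!$, they are single-valued and holomorphic. Each root is therefore zero or of the form $\tau^j\tilde a(s,\tau)$, where $j\in\mathbb Z$, $\tilde a$ is holomorphic across $\tau=0$, and $\tilde a(\cdot,0)\not\equiv0$. By continuity, $u(s,\tau^N)$ coincides with a single root for real $s$ and small $\tau>0$. If that root is zero, take $\kappa=0$. Otherwise, shrink the box around a real point at which $\tilde a(\cdot,0)\ne0$. Boundedness of $u$ forces $j\ge0$.
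\end{proof}

\section{Existing optimality conditions under scaling}\label{sec:existing}

A \emph{Lagrange multiplier} at $\bar x\in\F$ is a pair $(\bar\mu,\bar\Omega)\in\R^p\times\sym_+$ with $\nabla_xL(\bar x,\bar\mu,\bar\Omega)=0$ and $G(\bar x)\bar\Omega=0$. If one exists, $\bar x$ is a \emph{KKT point}. \emph{WSONC} holds for this multiplier if
\begin{equation}\label{eq:wsonc}
d^\top\bigl(\nabla^2_{xx}L(\bar x,\bar\mu,\bar\Omega)+\sigma(\bar x,\bar\Omega)\bigr)d\ge0
\end{equation}
for all $d\in S(\bar x)$, and it holds at $\bar x$ if it holds for some multiplier. \emph{Robinson's CQ} means that $\D h(\bar x)$ is surjective and that, for some $e\in\ker\D h(\bar x)$, the matrix $\D G(\bar x)[e]$ is positive definite on $\ker G(\bar x)$. The point $\bar x$ is \emph{nondegenerate} if $J(\bar x)$ is surjective, and it satisfies \emph{WCR} if $J(x)$ has constant rank near $\bar x$.

\begin{definition}[{\cite[Definition~4.2]{LYF}}]\label{def:cakkt2}
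A sequence $\{(x^k,\mu^k,\Omega_k)\}\subset\R^n\times\R^p\times\sym_+$ with $x^k\to\bar x\in\F$ is a \emph{CAKKT2 sequence} if $\nabla_xL_k\to0$, $G(x^k)\Omega_k+\Omega_kG(x^k)\to0$, and there are $\varepsilon_k\to0$ such that, for all large $k$,
\begin{equation}\label{eq:cakkt2}
d^\top\bigl(\nabla^2_{xx}L_k+\widetilde\sigma_{\bar x}(x^k,\Omega_k)\bigr)d\ge-\varepsilon_k\|d\|^2\qquad\forall d\in S(x^k,\bar x).
\end{equation}
In this case, $\bar x$ is a \emph{CAKKT2 point}.
\end{definition}

The AKKT2 conditions~\cite[Definition~4.1]{LYF} have the same form, with the complementarity requirement of AKKT in place of the second limit. We need only the following facts about them.

\begin{proposition}[{\cite[Section~4.2]{LYF}}]\label{prop:known}
Every CAKKT2 point is an AKKT2 point. An AKKT2 point that satisfies Robinson's CQ is a KKT point, and it satisfies WSONC if WCR holds as well.
\end{proposition}

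By Lemma~\ref{lm:sigma}, $S(\bar x)$ is the projection of $\TT(\bar x)$ onto its first component, and the left-hand side of \eqref{eq:wsonc} equals $q(d,Y)$. Lemma~\ref{lm:transform} and its proof therefore show that $S(\bar x)$, KKT, WSONC, and Robinson's CQ are scale-invariant. The subspaces $S(x,\bar x)$ behave differently. If $S(x^k,\bar x)=\{0\}$ along some sequence $x^k\to\bar x$, then \eqref{eq:cakkt2} is void, and constant multipliers show that KKT implies CAKKT2 at $\bar x$.

\begin{example}\label{ex:constant}
Let $f(x)=x_1-x_2^2$, $G(x)=\diag(1+x_2,x_1,x_1)$, $p=0$, and $\bar x=0$. This KKT point satisfies Robinson's CQ, and it satisfies WCR because $S(x,\bar x)=\{d:d_1=0\}$. For $d=(0,1)$, the left-hand side of \eqref{eq:wsonc} equals $-2$ for every multiplier. Hence $\bar x$ is not an AKKT2 point.

Now let $A=I+\theta e_1e_2^\top$ with $\theta\ne0$, where the $e_i$ are the standard unit vectors. With $w\coloneqq e_1+\theta e_2$, we have
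\[
\hat G(x)=(1+x_2)ww^\top+x_1(e_2e_2^\top+e_3e_3^\top).
\]
For $x$ near $0$, the range of $\hat P(x)$ is spanned by $e_3$ and an eigenvector $u\perp e_3$. If $x_1\ne0$, then $(-\theta,1,0)^\top$ is not an eigenvector, so $\inner{w}{u}\ne0$. The equations $e_3^\top\D\hat G[d]e_3=0$ and $u^\top\D\hat G[d]u=0$ then force $d=0$. Thus $\bar x$ is a CAKKT2 point of the scaled problem for every $\theta\ne0$.
\end{example}

Once nonconstant scalings are allowed, WCR can be destroyed at every degenerate point where Robinson's CQ holds and \eqref{eq:wsonc} is not void.

\begin{theorem}\label{thm:dichotomy}
Let $\bar x\in\F$ satisfy Robinson's CQ. The following statements are equivalent.
\begin{enumerate}[{\rm(i)}]
\item For every objective function and every scaling, CAKKT2 at $\bar x$ implies WSONC.
\item WCR holds at $\bar x$ for every scaling.
\item The point $\bar x$ is nondegenerate or $S(\bar x)=\{0\}$.
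\end{enumerate}
\end{theorem}

\begin{proof}
Statement (iii) says that $J(\bar x)$ has the largest possible rank. This rank equals $n-\dim S(\bar x)$ and is scale-invariant, so (iii) implies (ii). By Proposition~\ref{prop:known}, (ii) implies (i).

To show that (i) implies (ii), suppose that WCR fails for some scaling, which we may take to be the identity. There are $x^k\to\bar x$ with $\dim S(x^k,\bar x)<\dim S(\bar x)$, and hence unit vectors $a^k\in S(\bar x)\cap S(x^k,\bar x)^\perp$. We may assume that $a^k\to a$. Let $f(x)\coloneqq-\inner{a}{x-\bar x}^2$. For $d\in S(x^k,\bar x)$ we have $d^\top\nabla^2f\,d=-2\inner{a-a^k}{d}^2$, so $\{(x^k,0,0)\}$ is a CAKKT2 sequence. Since $\nabla f(\bar x)=0$, Robinson's CQ leaves only the zero multiplier, and \eqref{eq:wsonc} fails for $d=a$.

Finally, suppose that (iii) fails. Choose $0\ne d\in S(\bar x)$ and a nonzero pair $(y,W)$ orthogonal to the range of $J(\bar x)$. Since $\D h(\bar x)$ is surjective, $W\ne0$. Let $e$ be the direction in Robinson's CQ, $U\coloneqq\UU(\bar x)$, and $C\coloneqq U^\top\D G(\bar x)[e]U\succ0$. As $e\notin S(\bar x)$, there is a vector $a$ with $\inner{a}{d}=1$ and $\inner{a}{e}=0$. For $\theta\in\R$, consider the scaling
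\[
A(x)\coloneqq I+\theta\inner{a}{x-\bar x}\,UWU^\top,\qquad B(x)\coloneqq I.
\]
On the line $x_t\coloneqq\bar x+te$ we have $\hat G=G$, so we may take $\hat\UU=\UU$ there. Moreover, $G(x_t)\UU(x_t)=\UU(x_t)(tC+o(t))$. It follows that
\[
\hat J(x_t)v=J(x_t)v+\theta\inner{a}{v}\bigl(0,\ t(CW+WC)+o(t)\bigr)\qquad\forall v\in\R^n.
\]
If WCR holds for this scaling, then the projection $d_t$ of $d$ onto $\ker\hat J(x_t)$ is of class $C^1$ in $t$, and $d_0=d$. Differentiating $\inner{(y,W)}{\hat J(x_t)d_t}=0$ at $t=0$ gives
\[
\frac{\rm d}{{\rm d}t}\Big|_{t=0}\inner{(y,W)}{J(x_t)d}+2\theta\tr(WCW)=0.
\]
Since $\tr(WCW)>0$, this holds for at most one $\theta$. Hence (ii) fails.
\end{proof}

One might hope that a well-chosen constant scaling avoids the difficulty. A classical linear constraint shows otherwise. Let $\VV_j$ be the space of real polynomials in $z$ of degree less than $j$. We identify $x=(x_0,\dots,x_{2m-2})$ with the linear functional on $\VV_{2m-1}$ given by $x(z^i)=x_i$. For a basis $\chi_1,\dots,\chi_m$ of $\VV_m$, the \emph{moment constraint} is
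\begin{equation}\label{eq:moment}
G(x)=\bigl[x(\chi_i\chi_j)\bigr]_{i,j=1}^m\succeq0,\qquad p=0.
\end{equation}
The monomial basis gives the Hankel matrix $\Hank_m(x)\coloneqq[x_{i+j}]_{i,j=0}^{m-1}$, and the other bases give all its constant scalings. Integration over $[0,1]$ is a strictly feasible point, so Robinson's CQ holds on all of $\F$.

\begin{theorem}\label{thm:moment}
Consider \eqref{eq:moment} in any basis. Let $\bar x\in\F$ and $r=\rank G(\bar x)$.
\begin{enumerate}[{\rm(i)}]
\item If $1\le r\le(m-2)/3$, then $S(x^k,\bar x)=\{0\}$ for some feasible sequence $x^k\to\bar x$, although $\dim S(\bar x)=2r$. Consequently, AKKT2, CAKKT2, and KKT are equivalent at $\bar x$ for every objective function.
\item For every value of $r$, WCR holds at $\bar x$ after a suitable, generally nonconstant, scaling.
\end{enumerate}
\end{theorem}

\begin{proof}
If $r=m$, then WCR holds trivially. For $r<m$, we use the classical representation
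\[
\bar x=\sum_{i=1}^r\omega_i\delta_{a_i}
\]
with weights $\omega_i>0$ and distinct $a_i\in\R\cup\{\infty\}$; see~\cite{Rez92}. Here $\delta_a$ is evaluation at $a$, and $\delta_\infty$ extracts the coefficient of $z^{2m-2}$. A M\"obius substitution in $z$ amounts to a linear change of $x$ and a change of basis in \eqref{eq:moment}. We may thus assume that all $a_i$ are finite.

(i) Give $\VV_m$ the inner product for which the $\chi_i$ are orthonormal. Then $G(x)$ is the operator with $\inner{G(x)u}{\tilde u}=x(u\tilde u)$. With $\pi(z)\coloneqq\prod_i(z-a_i)$, the kernel of $G(\bar x)$ is $K\coloneqq\pi\VV_{m-r}$. Let $l_i\in K^\perp$ be the polynomial with $l_i(a_i)=1$ and $l_i(a_j)=0$ for $j\ne i$. Choose distinct real numbers $b_0,\dots,b_r$, different from the $a_i$, such that
\begin{equation}\label{eq:nodes}
[l_i(b_j)]_{i,j=1}^r\ \text{ is nonsingular}\qquad\text{and}\qquad l_i(b_0)\ne0\quad(i=1,\dots,r).
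\end{equation}
For this, it suffices to take $b_j$ close to $a_j$ for $j\ge1$ and $b_0$ outside a finite set. The points $x_t\coloneqq\bar x+t\sum_{j=0}^r\delta_{b_j}$ are feasible for $t\ge0$.

For small $t$, the range $E_t$ of $P(x_t)$ is the graph of a linear map $T_t\colon K\to K^\perp$ with $T_t=O(t)$. For $g\in\VV_{m-r}$, put $g_t\coloneqq\pi g+T_t(\pi g)$. The vector $G(x_t)g_t$ lies in $E_t$ and has size $O(t)$, so its component in $K^\perp$ has size $O(t^2)$. Hence $x_t(l_ig_t)=O(t^2)$, that is,
\[
g_t(a_i)=-t\,\omega_i^{-1}\phi_i(g)+O(t^2),\qquad\text{where}\quad\phi_i(g)\coloneqq\sum_{j=0}^rl_i(b_j)\pi(b_j)g(b_j).
\]
The derivative in $z$ satisfies $g_t'(a_i)=\pi'(a_i)g(a_i)+O(t)$.

Let $\Gamma_t(d)$ be the bilinear form $(g,\tilde g)\mapsto d(g_t\tilde g_t)$ on $\VV_{m-r}$, so that $S(x_t,\bar x)=\ker\Gamma_t$. The kernel of $\Gamma_0$ is the annihilator of $\pi^2\VV_{2m-2r-1}$. It has the basis $\delta_{a_i},\delta'_{a_i}$ $(i=1,\dots,r)$, where $\delta'_a(u)\coloneqq u'(a)$. By the expansions above, $t^{-2}\Gamma_t(\delta_{a_i})$ and $t^{-1}\Gamma_t(\delta'_{a_i})$ converge to nonzero multiples of
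\[
\Phi_i(g,\tilde g)\coloneqq\phi_i(g)\phi_i(\tilde g)\qquad\text{and}\qquad\Psi_i(g,\tilde g)\coloneqq g(a_i)\phi_i(\tilde g)+\phi_i(g)\tilde g(a_i),
\]
respectively. On a complement of $\ker\Gamma_0$, the map $\Gamma_t$ converges to an injective one. Therefore $\Gamma_t$ is injective for small $t>0$, provided that the forms $\Phi_i,\Psi_i$ are linearly independent modulo the range of $\Gamma_0$.

Suppose that $F\coloneqq\sum_i(\alpha_i\Phi_i+\beta_i\Psi_i)$ lies in that range. Since $m-r\ge2r+2$, we then have $F(zg,\tilde g)=F(g,z\tilde g)$ for all $g,\tilde g\in\VV_{2r+1}$. Let $\{g^c\}$ be the Lagrange basis of $\VV_{2r+1}$ for the nodes $c\in\{a_1,\dots,a_r,b_0,\dots,b_r\}$. The form $F$ depends only on the values of its arguments at these nodes. Thus $(c-c')F(g^c,g^{c'})=0$ for any two nodes $c,c'$. In particular, for $j=1,\dots,r$,
\[
0=F(g^{a_j},g^{b_0})=\beta_jl_j(b_0)\pi(b_0),\qquad
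0=F(g^{b_j},g^{b_0})=\pi(b_j)\pi(b_0)\sum_{i=1}^r\alpha_il_i(b_0)l_i(b_j).
\]
By \eqref{eq:nodes}, all $\alpha_i$ and $\beta_i$ vanish. Hence $S(x_t,\bar x)=\{0\}$ for small $t>0$, and KKT implies CAKKT2. Proposition~\ref{prop:known} gives the other implications.

(ii) We use the classical Schur step for Hankel matrices. Let $1\le r<m$. After a constant scaling, $G=\Hank_m$ and $\bar x_0=\sum_i\omega_i>0$. For $x$ near $\bar x$, let $X(z)\coloneqq\sum_ix_iz^i$, with $x_i\coloneqq0$ for $i>2m-2$, and expand $1/X(z)=\sum_ic_iz^i$. As formal power series,
\[
\frac{1}{X(z)X(\zeta)}\sum_{i,j\ge0}x_{i+j}z^i\zeta^j=\frac{z/X(\zeta)-\zeta/X(z)}{z-\zeta}=c_0-z\zeta\sum_{i,j\ge0}c_{i+j+2}z^i\zeta^j.
\]
Let $A(x)$ be the upper triangular matrix with entries $c_{j-i}$, and let $y_i\coloneqq-c_{i+2}$ for $0\le i\le2m-4$. Comparing coefficients gives
\[
A(x)^\top\Hank_m(x)A(x)=\diag\bigl(c_0,\Hank_{m-1}(y)\bigr).
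\]
The map $x\mapsto(c_0,\dots,c_{2m-2})$ is a smooth involution of $\{x_0\ne0\}$, so $x\mapsto y$ is a submersion. At $\bar x$, we have $c_0>0$, and the second block is positive semidefinite of rank $r-1$.

After $r$ such steps, each preceded by a M\"obius substitution if necessary, we reach
\[
\hat G(x)=\diag\bigl(D(x),\Hank_{m-r}(y(x))\bigr),
\]
where $D(\bar x)\succ0$ and $y$ is a submersion with $y(\bar x)=0$. For $r=0$, a constant scaling already gives this form. Then $\hat S(x,\bar x)=\ker\D y(x)$ has constant dimension.
\end{proof}

For example, each point $\bar x$ in part (i) is a CAKKT2 point for $f(x)=-\|x-\bar x\|^2$. Yet it is the strict global maximizer of $f$, and it lies on a feasible manifold of dimension $2r$.

\section{Scale-invariant second-order sequential optimality conditions}\label{sec:invariant}

Section~\ref{sec:existing} traces the difficulty to the perturbed critical subspace. We replace this subspace by $\TT(x)$, and the modified sigma-term by the second term of $q$.

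\begin{definition}\label{def:icakkt2}
A sequence $\{(x^k,\mu^k,\Omega_k)\}\subset\R^n\times\R^p\times\sym_+$ with $x^k\to\bar x\in\F$ is an \emph{invariant CAKKT2 (ICAKKT2) sequence} if $R_k\to0$ and, for every $c>0$, there are $\varepsilon_k\to0$ such that
\begin{equation}\label{eq:icakkt2}
q_k(d,Y)\ge-\varepsilon_k\|d\|^2\qquad\text{for all }(d,Y,Z)\in\TT(x^k)\text{ with }\|Y\|+\|Z\|\le c\|d\|.
\end{equation}
In this case, $\bar x$ is an \emph{ICAKKT2 point}.
\end{definition}

Unlike \eqref{eq:cakkt2}, these requirements do not involve the rank of $G$ at the unknown limit. Moreover, \eqref{eq:icakkt2} holds for every $c$ as soon as, for some $\varepsilon_k\to0$,
\begin{equation}\label{eq:test}
q_k(d,Y)\ge-\varepsilon_k\bigl(\|d\|^2+\|Y\|^2+\|Z\|^2\bigr)\qquad\forall(d,Y,Z)\in\TT(x^k).
\end{equation}
This is an eigenvalue test on a linear space, and the algorithms of Section~\ref{sec:algorithm} pass it.

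Consider a sequence of scalings $\{(A_k,B_k)\}$ on a common neighborhood of $\bar x$. We call it \emph{bounded} if the matrices, their inverses, and their first and second derivatives are uniformly bounded there. The next theorem shows that Definition~\ref{def:icakkt2} is forced by the demand that CAKKT2 hold uniformly over scalings.

\begin{theorem}\label{thm:invariance}
Let $\{(x^k,\mu^k,\Omega_k)\}\subset\R^n\times\R^p\times\sym_+$ with $x^k\to\bar x\in\F$. The following statements are equivalent.
\begin{enumerate}[{\rm(i)}]
\item The sequence is an ICAKKT2 sequence.
\item For every bounded sequence of scalings, the requirements of Definition~\ref{def:cakkt2} hold when the $k$-th triple is carried to, and evaluated in, the problem scaled by $(A_k,B_k)$.
\end{enumerate}
Moreover, every scaling carries ICAKKT2 sequences to ICAKKT2 sequences. In particular, an ICAKKT2 point is a CAKKT2 point for every scaling.
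\end{theorem}

\begin{proof}
Assume (i) and take a bounded sequence of scalings. Lemma~\ref{lm:transform} gives $\hat R_k=O(R_k)$. Fix $c>0$, and let $(d,\hat Y,\hat Z)\in\hat\TT(x^k)$ satisfy $\|\hat Y\|+\|\hat Z\|\le c\|d\|$. The corresponding element of $\TT(x^k)$ satisfies $\|Y\|+\|Z\|\le c'\|d\|$, and \eqref{eq:form} yields
\[
|\hat q_k(d,\hat Y)-q_k(d,Y)|\le c''R_k\|d\|^2,
\]
where $c'$ and $c''$ do not depend on $k$. So the scaled triples satisfy the requirements of Definition~\ref{def:icakkt2}. For a constant sequence of scalings, this is the asserted invariance.

The matrix $\hat G(x^k)$ differs by $o(1)$ from $A_k(x^k)^\top G(\bar x)A_k(x^k)$. Its $r$ largest eigenvalues thus stay above a positive constant, while the others tend to zero. Hence $\hat M(x^k)$ is defined and bounded for large $k$, and $\D\hat G(x^k)$ is bounded as well. Lemma~\ref{lm:sigma}(i) now converts \eqref{eq:icakkt2} into \eqref{eq:cakkt2} for the scaled problems. The first-order requirements follow from $\hat R_k\to0$. This proves (ii).

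Assume (ii). The identity scaling gives $\nabla_xL_k\to0$. Choose a unit vector $e$ and matrices $X_k,W_k$ of norm at most one with
\[
\inner{G(x^k)\Omega_k}{X_k}=\|G(x^k)\Omega_k\|,\qquad\inner{\mu^k}{W_kh(x^k)}=\|h(x^k)\|\|\mu^k\|.
\]
For large $k$, the maps $A_k(x)\coloneqq I+\inner{e}{x-x^k}X_k$ and $B_k(x)\coloneqq I+\inner{e}{x-x^k}W_k$ form a bounded sequence of scalings. By \eqref{eq:grad},
\[
\|h(x^k)\|\|\mu^k\|+2\|G(x^k)\Omega_k\|=\inner{\nabla_xL_k-\nabla_x\hat L_k}{e}\to0,
\]
so $R_k\to0$. Suppose that \eqref{eq:icakkt2} fails for some $c$. Then there are $\eta>0$ and, along a subsequence, bounded elements $(d^k,Y_k,Z_k)\in\TT(x^k)$ with $\|d^k\|=1$ and $q_k(d^k,Y_k)\le-\eta$. Along this subsequence, take
\[
A_k(x)\coloneqq I-\inner{d^k}{x-x^k}Y_k,\qquad B_k(x)\coloneqq I-\inner{d^k}{x-x^k}Z_k,
\]
and take the identity for the other indices. Lemma~\ref{lm:transform} gives $(d^k,0,0)\in\hat\TT(x^k)$, that is, $\D\hat h(x^k)d^k=0$ and $\D\hat G(x^k)[d^k]=0$. Hence $d^k\in\hat S(x^k,\bar x)$, and the scaled sigma-term vanishes at $d^k$. By \eqref{eq:form}, the left-hand side of the scaled inequality \eqref{eq:cakkt2} equals
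\[
\hat q_k(d^k,0)=q_k(d^k,Y_k)+O(R_k)\le-\eta+o(1),
\]
which contradicts (ii).
\end{proof}

The point in Example~\ref{ex:constant} thus satisfies CAKKT2 but not ICAKKT2 for the scaled problem.

\begin{remark}\label{rem:haeser}
For inequality constraints $g_i(x)\ge0$ with multipliers $\omega_i^k\ge0$, Haeser's condition~\cite{Hae18} requires $\nabla_xL_k\to0$, $\omega_i^kg_i(x^k)\to0$, and
\[
\nabla^2_{xx}L_k+\sum_i\theta_i^k\nabla g_i(x^k)\nabla g_i(x^k)^\top\succeq-\varepsilon_kI,\qquad\theta_i^kg_i(x^k)^2\to0,\qquad\varepsilon_k\to0.
\]
Take $G=\diag(g_i)$ and $\Omega_k=\diag(\omega_i^k)$. On $\TT(x^k)$ we have $\inner{\nabla g_i}{d}=2g_iY_{ii}$ and $g_iY_{ij}=-g_jY_{ji}$ for $i\ne j$. Hence both $\sum_i\theta_i^k\inner{\nabla g_i}{d}^2$ and $\inner{\Omega_k}{Y^\top GY}=\sum_{i,j}\omega_j^kg_iY_{ij}^2$ are $o(1)\|Y\|^2$. Haeser's condition therefore implies ICAKKT2, and the results of Section~\ref{sec:strength} apply to it.
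\end{remark}

\subsection{Validity of the ICAKKT2 conditions}

We avoid generalized Hessians by using a smooth upper bound for the penalty term, in the spirit of squared slack variables~\cite{LFF18}. For $X,X'\in\sym$ and $Y\in\R^{m\times m}$,
\begin{equation}\label{eq:majorant}
\|X'_-\|\le\|X'-(I+Y)^\top X_+(I+Y)\|,
\end{equation}
with equality when $X'=X$ and $Y=0$. Given $x^k$ and $\rho_k>0$, define
\begin{equation}\label{eq:multipliers}
\mu^k\coloneqq-\rho_kh(x^k),\qquad\Omega_k\coloneqq\rho_kG(x^k)_-,
\end{equation}
and, with all maps evaluated at $x^k$,
\[
\mathcal Q_k(d,Y)\coloneqq d^\top\nabla^2_{xx}L_kd+\rho_k\|\D h\,d\|^2+\rho_k\|H-G_+Y-Y^\top G_+\|^2+2\inner{\Omega_k}{Y^\top G_+Y}.
\]

\begin{lemma}\label{lm:penalty}
Suppose that $x^k\to\bar x\in\F$, $\rho_k\PP(x^k)\to0$, and $\nabla_xL_k\to0$ for the multipliers \eqref{eq:multipliers}. Suppose also that $\mathcal Q_k(d,Y)\ge-\varepsilon_k\|d\|^2$ for all $(d,Y)$, where $\varepsilon_k\to0$. Then $\{(x^k,\mu^k,\Omega_k)\}$ is an ICAKKT2 sequence, and it passes the test \eqref{eq:test}.
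\end{lemma}

\begin{proof}
Since $G\Omega_k=-\rho_kG_-^2$, we have $R_k\le\|\nabla_xL_k\|+2\rho_k\PP(x^k)\to0$. For $(d,Y,Z)\in\TT(x^k)$, the identity $G=G_+-G_-$ gives
\begin{align*}
\mathcal Q_k(d,Y)-q_k(d,Y)&=\rho_k\|Zh\|^2+\rho_k\|G_-Y+Y^\top G_-\|^2+2\rho_k\inner{G_-}{Y^\top G_-Y}\\
&\le12\rho_k\PP(x^k)\bigl(\|Y\|^2+\|Z\|^2\bigr).
\end{align*}
Thus \eqref{eq:test} holds with the tolerance $\max\{\varepsilon_k,12\rho_k\PP(x^k)\}$.
\end{proof}

\begin{theorem}\label{thm:necessity}
Every local minimizer of \eqref{NSDP} is an ICAKKT2 point.
\end{theorem}

\begin{proof}
Let $\bar x$ minimize $f$ on $\F\cap\mathbb B(\bar x,\delta)$, and let $\rho_k\to\infty$. As in~\cite{AHRS17,LYF}, let $x^k$ minimize $f(x)+\rho_k\PP(x)+\frac14\|x-\bar x\|^4$ on $\mathbb B(\bar x,\delta)$. The minimal value is at most $f(\bar x)$. Every accumulation point of $\{x^k\}$ is therefore feasible and equal to $\bar x$. Hence $x^k\to\bar x$ and $\rho_k\PP(x^k)\le f(\bar x)-f(x^k)\to0$.

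Take $k$ so large that $x^k$ is interior to the ball. Fix $(d,Y)$ and put $x_t\coloneqq x^k+td$. By \eqref{eq:majorant}, the $C^2$ function
\[
F(t)\coloneqq f(x_t)+\frac{\rho_k}2\|h(x_t)\|^2+\frac{\rho_k}2\bigl\|G(x_t)-(I+tY)^\top G(x^k)_+(I+tY)\bigr\|^2+\frac14\|x_t-\bar x\|^4
\]
has a local minimum at $t=0$. Differentiation gives
\[
0=F'(0)=\inner{\nabla_xL_k+\|x^k-\bar x\|^2(x^k-\bar x)}{d},\qquad
0\le F''(0)\le\mathcal Q_k(d,Y)+3\|x^k-\bar x\|^2\|d\|^2.
\]
Lemma~\ref{lm:penalty} completes the proof.
\end{proof}

\subsection{Strength of the ICAKKT2 conditions}\label{sec:strength}

Without a CQ, the multipliers may diverge, and we cannot pass to the limit in $q_k$. We instead follow curves along which the constraints change only by a scaling, because the multipliers then enter only through $R_k$.

For $c>0$, let $\TT^2_c(x)$ be the set of pairs $(d,w)\in\R^n\times\R^n$ for which there are matrices $Y,Y',Z,Z'$ of norm at most $c$ such that $(d,Y,Z)\in\TT(x)$ and
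\begin{equation}\label{eq:jets}
\D h\,w+\D^2h[d,d]=Z'h,\qquad\D G[w]+\D^2G[d,d]=2Y^\top GY+GY'+(Y')^\top G.
\end{equation}
To see where these equations come from, suppose that $C^2$ curves $\gamma,A,B$ satisfy $\gamma(0)=x$, $A(0)=I$, $B(0)=I$, and
\begin{equation}\label{eq:curves}
h(\gamma(\epsilon))=B(\epsilon)h(x),\qquad G(\gamma(\epsilon))=A(\epsilon)^\top G(x)A(\epsilon).
\end{equation}
Differentiating twice shows that $(\gamma'(0),\gamma''(0))\in\TT^2_c(x)$ whenever $c$ bounds the first two derivatives of $A$ and $B$ at zero.

We call $(d,w)$ \emph{persistent} at $\bar x$ if, for every $\eta>0$, there is $t\in(0,1)$ with the following property: for each $x\in\mathbb B(\bar x,t)$, the set $\TT^2_{1/t}(x)$ contains a pair within distance $\eta$ of $(d,w)$.

\begin{lemma}\label{lm:persistent}
Let $(d,w)$ be persistent at an ICAKKT2 point $\bar x$, with $d\ne0$. Then
\begin{equation}\label{eq:pointwise}
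\inner{\nabla f(\bar x)}{d}=0,\qquad d^\top\nabla^2f(\bar x)d+\inner{\nabla f(\bar x)}{w}\ge0.
\end{equation}
Moreover, $d\in S(\bar x)$, and $d$ satisfies \eqref{eq:wsonc} for every Lagrange multiplier at $\bar x$.
\end{lemma}

\begin{proof}
Consider any triple $(x,\mu,\Omega)$ and any $(\tilde d,\tilde w)\in\TT^2_c(x)$ with its matrices $Y,Y',Z,Z'$. From $f=L+\inner{\mu}{h}+\inner{\Omega}{G}$ and \eqref{eq:jets}, we obtain
\begin{align}
\inner{\nabla f}{\tilde d}&=\inner{\nabla_xL}{\tilde d}+\inner{\mu}{Zh}+2\inner{G\Omega}{Y},\label{eq:id1}\\
\tilde d^\top\nabla^2f\,\tilde d+\inner{\nabla f}{\tilde w}&=q(\tilde d,Y)+\inner{\nabla_xL}{\tilde w}+\inner{\mu}{Z'h}+2\inner{G\Omega}{Y'}.\label{eq:id2}
\end{align}
Fix $\eta\in(0,\|d\|/2)$ and the corresponding $t$. Along an ICAKKT2 sequence, for large $k$, choose $(d^k,w^k)\in\TT^2_{1/t}(x^k)$ within distance $\eta$ of $(d,w)$. The associated matrices are bounded and $\|d^k\|\ge\|d\|/2$, so \eqref{eq:icakkt2} gives $\liminf_kq_k(d^k,Y_k)\ge0$. All other terms on the right-hand sides of \eqref{eq:id1} and \eqref{eq:id2} are $O(R_k)$. Hence every accumulation point of $\{(d^k,w^k)\}$ satisfies \eqref{eq:pointwise}. Letting $\eta\to0$ proves \eqref{eq:pointwise} for $(d,w)$.

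Taking $x=\bar x$ in the definition of persistence shows that $(d,w)$ is a limit of pairs $(\tilde d,\tilde w)\in\bigcup_c\TT^2_c(\bar x)$. By Lemma~\ref{lm:sigma}(ii) and \eqref{eq:id2}, such pairs satisfy $\tilde d\in S(\bar x)$ and
\[
\tilde d^\top\nabla^2f(\bar x)\tilde d+\inner{\nabla f(\bar x)}{\tilde w}=\tilde d^\top\bigl(\nabla^2_{xx}L(\bar x,\bar\mu,\bar\Omega)+\sigma(\bar x,\bar\Omega)\bigr)\tilde d
\]
for every Lagrange multiplier $(\bar\mu,\bar\Omega)$. Both properties pass to the limit.
\end{proof}

\begin{theorem}\label{thm:wsonc}
Let $\bar x\in\F$ satisfy WCR for at least one scaling. If $\bar x$ is an ICAKKT2 point, then WSONC holds for every Lagrange multiplier at $\bar x$. If Robinson's CQ holds at $\bar x$, then ICAKKT2 and WSONC are equivalent there.
\end{theorem}

\begin{proof}
By invariance, we may assume that WCR holds for the given problem. Let $0\ne d\in S(\bar x)$, and let $v(x)$ be the projection of $d$ onto $S(x,\bar x)$. Since $J$ is of class $C^1$ and has constant rank, $v$ is of class $C^1$, and so is $Y(x)\coloneqq\frac12M(x)\,\D G(x)[v(x)]\,(I+P(x))$. By Lemma~\ref{lm:sigma}(i),
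\[
\D h\,v=0\qquad\text{and}\qquad\D G[v]=GY+Y^\top G
\]
near $\bar x$. Differentiating these identities in the direction $v$ gives \eqref{eq:jets} for the pair $(v,w)$, where $w\coloneqq\D v[v]$, $Z=Z'=0$, and $Y'\coloneqq Y^2+\D Y[v]$. All these maps are continuous, so $(d,w(\bar x))$ is persistent. Lemma~\ref{lm:persistent} proves the first claim.

Under Robinson's CQ, an ICAKKT2 point has a multiplier by Theorem~\ref{thm:invariance} and Proposition~\ref{prop:known}. Conversely, if WSONC holds for $(\bar\mu,\bar\Omega)$, then the constant sequence $(\bar x,\bar\mu,\bar\Omega)$ is an ICAKKT2 sequence by Lemma~\ref{lm:sigma}(ii).
\end{proof}

Combined with Theorem~\ref{thm:necessity}, this strengthens~\cite[Theorem~11]{FHM}, which gives one multiplier under Robinson's CQ and WCR for the given scaling. Combined with Theorem~\ref{thm:moment}(ii), it recovers the information that CAKKT2 loses for moment matrices.

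\begin{corollary}\label{cor:moment}
For the moment constraint \eqref{eq:moment} in any basis, ICAKKT2 is equivalent to WSONC at every feasible point.
\end{corollary}

We now drop all rank assumptions. Theorem~\ref{thm:moment} shows that WCR can fail along an entire manifold of constant rank. For semialgebraic constraints, in contrast, the tangent pairs of a feasible manifold are persistent outside a subset of smaller dimension. The proof adapts Whitney's wing argument~\cite{Whi65} to congruence classes of matrices.

\begin{theorem}\label{thm:strata}
Suppose that $h$ and $G$ are semialgebraic. Then $\F$ has a partition into finitely many semialgebraic analytic manifolds, called strata, with the following property. For every objective function $f$ of class $C^2$, every stratum $\MM$, and every ICAKKT2 point $\bar x\in\MM$:
\begin{enumerate}[{\rm(i)}]
\item $\bar x$ is a critical point of $f|_\MM$, and the Hessian of $f|_\MM$ at $\bar x$ is positive semidefinite;
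\item the tangent space of $\MM$ at $\bar x$ lies in $S(\bar x)$, and \eqref{eq:wsonc} holds on it for every Lagrange multiplier.
\end{enumerate}
The partition can be chosen so that finitely many given semialgebraic subsets of $\F$ are unions of strata.
\end{theorem}

\begin{proof}
It suffices to partition an arbitrary semialgebraic set $X\subset\F$ into such strata, and we use induction on $\dim X$. By~\cite[Proposition~2.9.10]{BCR98}, $X$ is a finite disjoint union of analytic manifolds, each the image of a cube $\Theta=(0,1)^\ell$ under a semialgebraic analytic diffeomorphism $\varphi$. Pieces with $\ell=0$ need no treatment. Fix a piece with $\ell\ge1$. For $s\in\Theta$ and a unit vector $v\in\R^\ell$, put
\[
\mathbf j(s,v)\coloneqq\bigl(\D\varphi(s)v,\ \D^2\varphi(s)[v,v]\bigr).
\]
For $\eta>0$, let $\Sigma_\eta$ be the set of $s\in\Theta$ such that, for every $t\in(0,1)$, some $x\in\mathbb B(\varphi(s),t)$ has the property that
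\begin{equation}\label{eq:bad}
\text{for some unit vector $v$, no element of $\TT^2_{1/t}(x)$ lies within distance $\eta$ of $\mathbf j(s,v)$.}
\end{equation}
By the Tarski--Seidenberg theorem, the sets $\Sigma_\eta$ and $\Sigma\coloneqq\bigcup_{\eta>0}\Sigma_\eta$ are semialgebraic. They do not depend on $f$. If $s\notin\Sigma$, then every $\mathbf j(s,v)$ is persistent at $\varphi(s)$.

We claim that each $\Sigma_\eta$ has empty interior. Otherwise, it contains an open box $\Theta_0$ whose closure lies in $\Theta$. Semialgebraic choice gives a semialgebraic map $x(s,t)\in\mathbb B(\varphi(s),t)$ on $\Theta_0\times(0,1)$ whose values satisfy \eqref{eq:bad}. It also gives semialgebraic functions $\lambda_i(s,t)$ and a semialgebraic orthogonal matrix $U(s,t)$ with
\[
G(x(s,t))=U(s,t)^\top\diag\bigl(\lambda_1(s,t),\dots,\lambda_m(s,t)\bigr)U(s,t).
\]
The $\lambda_i$ and the entries of $x$, $h\circ x$, and $U$ are bounded. Apply Lemma~\ref{lm:puiseux} to all of them, obtaining $\Theta'$, $N$, and $\delta$. Then $\xi(s,\tau)\coloneqq x(s,\tau^N)$ and $U(s,\tau^N)$ extend analytically from $\tau>0$ to $\Theta'\times(-\delta,\delta)$. The extension $\tilde U$ of the latter is orthogonal, and $\xi(s,0)=\varphi(s)$.

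Let $a_i(s,\tau)$ and $b_j(s,\tau)$ be the positive analytic factors that the lemma assigns to $\lambda_i$ and $h_j\circ x$. The matrices $C\coloneqq\diag(\sqrt{a_i})\,\tilde U$ and $E\coloneqq\diag(b_j)$ are analytic and nonsingular on $\Theta'\times(-\delta,\delta)$. For $\tau>0$, we have
\[
G(\xi(s,\tau))=C(s,\tau)^\top\Lambda(\tau)\,C(s,\tau),\qquad h(\xi(s,\tau))=E(s,\tau)\,y(\tau),
\]
where the diagonal matrix $\Lambda(\tau)$ and the vector $y(\tau)$ do not depend on $s$. Fix $s\in\Theta'$. For $\tau\in(0,\delta/2]$ and a unit vector $v$, the curves
\[
\gamma(\epsilon)\coloneqq\xi(s+\epsilon v,\tau),\quad
A(\epsilon)\coloneqq C(s,\tau)^{-1}C(s+\epsilon v,\tau),\quad
B(\epsilon)\coloneqq E(s+\epsilon v,\tau)E(s,\tau)^{-1}
\]
satisfy \eqref{eq:curves} at $x=\xi(s,\tau)$. Since $C$ and $E$ are analytic and nonsingular up to $\tau=0$, the first two derivatives of $A$ and $B$ at zero have a bound $c$ independent of $\tau$ and $v$. Consequently,
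\[
\bigl(\D_s\xi(s,\tau)v,\ \D_s^2\xi(s,\tau)[v,v]\bigr)\in\TT^2_c\bigl(x(s,\tau^N)\bigr).
\]
As $\tau\to0$, this pair converges to $\mathbf j(s,v)$ uniformly in $v$, and eventually $c\le\tau^{-N}$. This contradicts \eqref{eq:bad} for $t=\tau^N$ and proves the claim.

A semialgebraic set with empty interior has measure zero. Hence $\Sigma=\bigcup_{i\ge1}\Sigma_{1/i}$ has measure zero, and, being semialgebraic, its closure $\overline\Sigma$ has dimension less than $\ell$. Let $\MM\coloneqq\varphi(\Theta\setminus\overline\Sigma)$. If $\bar x=\varphi(s)\in\MM$ is an ICAKKT2 point, then Lemma~\ref{lm:persistent} applies to every $\mathbf j(s,v)$. It gives $\nabla(f\circ\varphi)(s)=0$ and $\nabla^2(f\circ\varphi)(s)\succeq0$, which is (i), and it also gives (ii). The remainder $\varphi(\Theta\cap\overline\Sigma)$ is covered by the induction hypothesis.
\end{proof}

Part (i) requires neither bounded approximate multipliers nor the existence of a Lagrange multiplier. The last sentence of the theorem shows that (i) and (ii) hold on any given semialgebraic $C^2$ manifold in $\F$, outside a subset of smaller dimension that does not depend on $f$. Wherever $\dim\MM=\dim S(\bar x)$, part (ii) is the full WSONC for every multiplier.

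\begin{remark}\label{rem:sharp}
Neither hypothesis of Theorem~\ref{thm:strata} can simply be relaxed. Its conclusion allows only finitely many $\bar x\in\F$ to be ICAKKT2 points for $f(x)=-\|x-\bar x\|^2$.
\begin{enumerate}[(a)]
\item ICAKKT2 cannot be replaced by CAKKT2. For the moment constraint with $m\ge5$, every point of rank one is a CAKKT2 point for this objective function, by Theorem~\ref{thm:moment}.
\item Semialgebraic data cannot be replaced by $C^\infty$ data. Let $p=0$ and
\[
G(x)=-\diag\bigl(\exp(-1/x_1^2),\ \exp(-e^{x_2}/x_1^2)\bigr),
\]
extended by zero to the line $\F=\{x_1=0\}$. For $x_1\ne0$, the diagonal equations defining $\TT(x)$ read $d_1=x_1^3Y_{11}$ and $d_2=2x_1^2(Y_{11}-e^{-x_2}Y_{22})$. Along any infeasible sequence converging to $\bar x\in\F$, inequality \eqref{eq:icakkt2} eventually concerns only $d=0$. With zero multipliers, every $\bar x\in\F$ is thus an ICAKKT2 point for $-\|x-\bar x\|^2$.
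\end{enumerate}
\end{remark}

Figure~\ref{fig:relations} collects the implications of this section.

\begin{figure}[htbp]
\[
\text{local minimizer}\ \xrightarrow{\ \text{Thm.~\ref{thm:necessity}}\ }\ \text{ICAKKT2}\ \longrightarrow\
\begin{cases}
\text{CAKKT2 for every scaling}&\text{(Thm.~\ref{thm:invariance})}\\[3pt]
\text{WSONC for every multiplier,}&\\
\quad\text{if WCR holds for some scaling}&\text{(Thm.~\ref{thm:wsonc})}\\[3pt]
\text{second-order stationarity on a stratum,}&\\
\quad\text{if $h$ and $G$ are semialgebraic}&\text{(Thm.~\ref{thm:strata})}
\end{cases}
\]
\caption{The ICAKKT2 conditions and their consequences}
\label{fig:relations}
\end{figure}

\section{Algorithms that generate ICAKKT2 points}\label{sec:algorithm}

No new algorithm is needed to attain the stronger condition. The penalty method of~\cite[Algorithm~1]{LYF} chooses $\rho_k\to\infty$ and $\varepsilon_k\to0$ and computes approximate second-order stationary points $x^k$ of $f+\rho_k\PP$. With the multipliers \eqref{eq:multipliers}, its requirements are
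\begin{equation}\label{eq:algorithm}
\|\nabla_xL_k\|\le\varepsilon_k,\qquad
d^\top\nabla^2_{xx}L_kd+\rho_k\|\D h(x^k)d\|^2+\rho_k\inner{H}{V_k[H]}\ge-\varepsilon_k\|d\|^2\quad\forall d\in\R^n,
\end{equation}
for some $V_k$ in the Clarke subdifferential $\partial\Pi(-G(x^k))$. Here $\nabla_xL_k=\nabla f(x^k)+\rho_k\nabla\PP(x^k)$. As in~\cite{LYF}, we suppose that such points are available, and we use the same assumption at the limit.

\begin{assumption}[{\cite[Assumption~5.1]{LYF}}]\label{as:loj}
Near $x^*$, one has $\PP(x)\le\psi(x)\|\nabla\PP(x)\|$ for a continuous function $\psi$ with $\psi(x^*)=0$.
\end{assumption}

\begin{theorem}\label{thm:penalty}
Let $\{x^k\}$ satisfy \eqref{eq:algorithm}. Every accumulation point $x^*$ at which Assumption~\ref{as:loj} holds is an ICAKKT2 point, and hence a CAKKT2 point for every scaling.
\end{theorem}

\begin{proof}
Pass to a subsequence converging to $x^*$. As observed in~\cite{LYF}, the assumption gives
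\[
\rho_k\PP(x^k)\le|\psi(x^k)|\bigl(\varepsilon_k+\|\nabla f(x^k)\|\bigr)\to0,
\]
so $x^*\in\F$. We claim that, for all $X,H\in\sym$, $Y\in\R^{m\times m}$, and $V\in\partial\Pi(-X)$,
\begin{equation}\label{eq:clarke}
\inner{H}{V[H]}\le\|H-X_+Y-Y^\top X_+\|^2+2\inner{X_-}{Y^\top X_+Y}.
\end{equation}
Suppose first that $\Pi$ is differentiable at $-X$ and that $V$ is its derivative. By \eqref{eq:majorant}, the function
\[
t\mapsto\tfrac12\|X+tH-(I+tY)^\top X_+(I+tY)\|^2-\tfrac12\|\Pi(-X-tH)\|^2
\]
is nonnegative and vanishes at zero. Since $\frac12\|\Pi(\cdot)\|^2$ has gradient $\Pi$, the second derivative at zero exists. It equals the right-hand side of \eqref{eq:clarke} minus the left-hand side, so \eqref{eq:clarke} holds in this case. The right-hand side is continuous in $X$ and the left-hand side is linear in $V$. Taking limits and convex combinations therefore proves the claim.

By \eqref{eq:algorithm} and \eqref{eq:clarke}, $\mathcal Q_k(d,Y)\ge-\varepsilon_k\|d\|^2$ for all $(d,Y)$. The result follows from Lemma~\ref{lm:penalty} and Theorem~\ref{thm:invariance}.
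\end{proof}

\begin{corollary}
Let $\{x^k\}$ satisfy \eqref{eq:algorithm}. If $h$ and $G$ are semialgebraic, then every feasible accumulation point satisfies conclusions {\rm(i)} and {\rm(ii)} of Theorem~\ref{thm:strata}. For the moment constraint \eqref{eq:moment}, every accumulation point is feasible and satisfies WSONC.
\end{corollary}

\begin{proof}
The function $\PP$ is semialgebraic and of class $C^1$. Near a feasible point, the \L ojasiewicz inequality~\cite{BDL07} gives $\|\nabla\PP\|\ge c\,\PP^\theta$ for some $c>0$ and $\theta\in(0,1)$. Assumption~\ref{as:loj} then holds with $\psi=c^{-1}\PP^{1-\theta}$, and Theorems~\ref{thm:penalty} and~\ref{thm:strata} apply. For \eqref{eq:moment}, the function $\PP$ is convex with minimum zero, and its gradient vanishes at accumulation points by \eqref{eq:algorithm}. These points are thus feasible, and Corollary~\ref{cor:moment} applies.
\end{proof}

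\begin{remark}
The condition is not tied to exterior penalties. Let $p=0$, and let $x^k\to\bar x$ be approximate second-order stationary points of $f-\tau_k\log\det G$ with $G(x^k)\succ0$, where $\tau_k\downarrow0$ and the tolerances tend to zero. For $\Omega_k\coloneqq\tau_kG(x^k)^{-1}$, the gradient of this barrier function is $\nabla_xL_k$, and $G(x^k)\Omega_k=\tau_kI$. On $\TT(x^k)$, its Hessian form equals
\[
d^\top\nabla^2_{xx}L_kd+\tau_k\tr\bigl((G^{-1}H)^2\bigr)=q_k(d,Y)+2\tau_k\tr(Y^2).
\]
Hence \eqref{eq:test} holds, and $\bar x$ is an ICAKKT2 point.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The AKKT2 and CAKKT2 conditions for \eqref{NSDP} depend on how the matrix constraint is written, and for low-rank moment matrices they say no more than KKT in any basis. Requiring CAKKT2 uniformly over scalings leads exactly to ICAKKT2. This condition is still necessary for optimality and is attained by penalty and barrier methods. For semialgebraic constraints, it implies second-order stationarity on the strata of a fixed partition without any CQ.

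Two questions remain open. Theorem~\ref{thm:invariance} characterizes sequences, and we do not know whether a point that satisfies CAKKT2 for each scaling separately must satisfy ICAKKT2. Also, the strata of Theorem~\ref{thm:strata} may be finer than the sets on which $G$ has constant rank, and it would be useful to describe them explicitly for other structured constraints, such as multivariate moment matrices.

\end{document}
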